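# AN APPROXIMATION SCHEME FOR DETERIORATING RESTLESS BANDITS WITH RESTARTS

Claude

*Autonomous unpublished manuscript*

### Abstract

We study restless bandits in which each project deteriorates according to a finite, stochastically monotone Markov chain, incurs costs which increase with its state, and is restored to its pristine state by activation. Activation carries a fixed cost and uses an amount of resource which may vary arbitrarily between projects, but not with the project state. The resource limit is enforced at every epoch. We prove that this problem has a polynomial-time approximation scheme. For each fixed $\varepsilon>0$, a policy can be computed in polynomial time whose long-run saving, relative to never activating, is at least $1-\varepsilon$ times the optimal saving. The guarantee holds for any number of projects and any resource level, and needs no assumption about indexability or mixing times. Unless $\mathrm P=\mathrm{NP}$, the optimal saving cannot be approximated in time which is also polynomial in $1/\varepsilon$, and the optimal cost cannot be approximated within any factor. The result applies to machine maintenance and inventory models of Glazebrook, Hodge and Kirkbride with state-independent requirements, and to blocking bandits.

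*Keywords:* Approximation scheme; inventory management; knapsack constraint; linear programming; machine maintenance; restless bandit; stochastic monotonicity

2020 Mathematics Subject Classification: Primary 90C40; Secondary 68W25; 90B25; 90B05

## 1. Introduction

The multiarmed bandit problem solved by Gittins [7] owes its tractability to the fact that unattended projects stand still. Whittle [17] removed this assumption and proposed an index heuristic, based on a Lagrangian relaxation, for the resulting restless bandits. Papadimitriou and Tsitsiklis [14] showed that the general problem is PSPACE-hard. Research has therefore concentrated on structured families of projects; see Niño-Mora [12] for a review.

One such family consists of projects which deteriorate when left alone and are restored by an intervention, as when a machine is overhauled or a store is restocked. Archibald *et al.* [1] derived indices for inventory problems of this kind. Glazebrook, Hodge and Kirkbride [8] allowed activations to make unequal demands on a resource whose supply is capped at every epoch. They established indexability for several maintenance and inventory models and reported strong numerical performance for index heuristics. The question behind that work is how closely a tractable method can approach the optimum.

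Existing answers are of three kinds. The first is asymptotic. Weber and Weiss [16] proved that, under a global attractor condition, Whittle's heuristic becomes optimal as the resource and the number $J$ of projects grow in proportion. In the same regime, Zhang *et al.* [18] and Narasimha and Gast [11] obtain a loss per project of order $J^{-1/2}$ for fully heterogeneous projects under uniform mixing conditions. These results do not address a few crews serving many machines whose rates of wear differ widely.

The second kind of answer is a constant factor. Guha *et al.* [9] earn half of the optimal reward for their monotone bandits and for machine replenishment. For deterministic state dynamics, the factor $1-1/e$ was obtained by Basu *et al.* [2] for blocking bandits and by Papadigenopoulos *et al.* [13] for bandits with increasing recharge functions. The third kind is an approximation scheme. Kleinberg and Immorlica [10] gave one for recharging bandits, in which one arm is played at each epoch and its mean payoff is a concave function of the time since its last play. There the state is simply a clock.

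In this paper we give an approximation scheme for projects whose states evolve randomly and are observed by the controller. We require that deterioration be stochastically monotone, that running costs increase with the state, that activation restart the project, and that the resource requirement of a project not depend on its state. Requirements are otherwise arbitrary, so each epoch poses a knapsack problem. Performance is measured by the saving over never activating. To our knowledge, no such scheme was known even when exactly one project may be activated per epoch.

Three of our ingredients are borrowed. The separate treatment of frequently and rarely activated projects follows the approach of [10]. Resource requirements are rounded by the linear grouping of Fernandez de la Vega and Lueker [5]. Our linear programme imposes the resource constraint in expectation given a common history, as Brown and Zhang [4] do for exogenous signals.

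The main new difficulty is that unequal requirements allow an unbounded number of projects to be activated frequently. An optimal policy may use all of their states in deciding when to make room for a large activation. We show that this feedback can be removed at little loss (Lemma 5), and that the resulting solution can be implemented without ever exceeding the resource limit.

Section 2 contains the model and the main result. Section 3 develops the structural tools. In Section 4 we construct the scheme, prove the theorem and give examples.

## 2. Deteriorating projects and approximation schemes

We consider a Markov decision process with $J$ projects and the following features.

(i) Project $j$ has state space $\Omega_j=\{0,1,\dots,N_j\}$, with $0$ the pristine state. Its state $X_j(t)$ is observed at each epoch $t\in\mathbb N$.

(ii) Activation of project $j$ requires an amount $\rho_j\in(0,1]$ of resource, the supply per epoch being normalised to 1. A policy is *admissible* if the set $A(t)$ of projects which it activates always satisfies $\sum_{j\in A(t)}\rho_j\le1$. Policies may be randomised and history dependent.

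(iii) Write $Y_j(t)=0$ if $j\in A(t)$ and $Y_j(t)=X_j(t)$ otherwise. Given the history, the states $X_j(t+1)$ are independent, with laws $p_j(Y_j(t),\cdot)$.

(iv) The cost incurred at epoch $t$ is $\sum_jc_j(Y_j(t))+\sum_{j\in A(t)}k_j$, where $c_j\ge0$ and $k_j\ge0$.

The choice $\rho_j\equiv1/m$ allows at most $m$ activations per epoch.

**Definition 1.** A project is *deteriorating* if

(D1) $p(x,y)=0$ for $y<x$, and $p(x,x)<1$ for $x<N$;

(D2) $\sum_{y\ge y'}p(x,y)$ is nondecreasing in $x$ for every $y'$;

(D3) $c$ is nondecreasing.

The *cost rate* of a policy is the upper limit of its expected average cost. Let $C^{\rm opt}$ be the least cost rate over admissible policies and initial states. Never activating has cost rate $C^{\rm idle}=\sum_jc_j(N_j)$. The *saving* of a policy is $C^{\rm idle}$ minus its cost rate, and the optimal saving is
$$V=C^{\rm idle}-C^{\rm opt}.$$
All data are rational and listed explicitly in binary.

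**Theorem 1.** *Fix $\varepsilon\in(0,1)$. There is a polynomial-time algorithm which, given any collection of deteriorating projects as in (i)–(iv), computes a number $V'\ge(1-\varepsilon)V$ and an admissible policy whose saving from every initial state is at least $V'$. The policy is randomised and uses expected polynomial time per epoch.*

Equivalently, the cost rate achieved is at most $C^{\rm opt}+\varepsilon(C^{\rm idle}-C^{\rm opt})$. Two natural strengthenings are ruled out by the next observation.

**Proposition 1.** *Unless $\mathrm P=\mathrm{NP}$, for deteriorating projects no polynomial-time algorithm estimates $C^{\rm opt}$ within a finite factor, and no algorithm estimates $V$ within a factor $1-\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.*

*Proof.* Take an instance $a_1,\dots,a_J$ of the NP-complete problem PARTITION [6] in which no $a_j$ exceeds half of the total. Put $\rho_j=2a_j/\sum_ia_i$ and $k_j=0$. Give each project the states $\{0,1,2\}$, transitions $x\to\min(x+1,2)$ and cost $I(x=2)$, where $I$ is an indicator. A project incurs no cost at $t\ge2$ exactly when it is activated at $t-1$ or $t$. If a partition exists, alternating between its halves gives $C^{\rm opt}=0$ and $V=J$. Otherwise $C^{\rm opt}\ge1$ and $V\le J-1$. $\square$

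**Remark 1.** Theorem 1 cannot be proved by comparison with the Lagrangian bound. Take two projects with states $\{0,1\}$, $p(0,1)=1$, $c(x)=x$, $k=0$ and $\rho$ just above $\frac12$. Then $V=1$, while the relaxation permits a saving of $1/\rho$.

## 3. Yields, frames, and plans

### 3.1. Savings may be credited to activations

We drop the identifier $j$ when discussing a single project. Write
$$X(t+1)=\phi(Y(t),\xi(t)),\qquad \phi(x,u)=\min\Big\{y:\sum_{y'\le y}p(x,y')\ge u\Big\},$$
where the *noise* variables $\xi_j(t)$ are independent and uniform on $(0,1)$. By (D2), $\phi$ is nondecreasing in both arguments. The controller may treat $\xi(t)$ as known at epoch $t+1$, by sampling it conditionally on the observed transition.

Put $r=c(N)-c$ and $u=\sum_{t\ge0}p^tr$. By (D1)–(D3), $u$ is finite and nonincreasing, and $u-pu=r$. Let $\gamma(x)=u(0)-u(x)-k$. Since $\mathbb E\,r(Y(t))=\mathbb E\{u(Y(t))-u(X(t+1))\}$, every policy satisfies
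$$\mathbb E\sum_{t<t'}\{r(Y(t))-kI(\text{active at }t)\}=\mathbb E\sum_{t<t'}\gamma(X(t))I(\text{active at }t)+\mathbb E\{u(X(0))-u(X(t'))\}.$$
The last term is bounded. Savings may therefore be computed by crediting $\gamma(x)$ to each activation in state $x$.

The function $\gamma$ is nondecreasing and $\gamma(0)\le0$. Projects with $\gamma(N)\le0$ contribute nothing and are discarded; we suppose that some project remains. Define
$$z=\min\{x:\gamma(x)>0\},\qquad g=\gamma^+,\qquad d=pg-g,\qquad w=(pg)(z)>0 .$$
We call $g$ the *yield*, $d$ the *accrual* and $w$ the *weight* of the project. Below $z$ we have $d=pg$, which is nondecreasing and at most $w$. From $z$ onwards we have $d=r$, which is nonincreasing and at most $d(z)\le w$. Consequently,
$$0\le d\le w,\qquad d(N)=0,\qquad d=d'-d''\ \text{ with } d',d'':\Omega\to[0,w]\text{ nondecreasing}.\tag{1}$$
Since $g(0)=0$, any nonanticipating activation rule started from $X(0)=0$ satisfies
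$$\mathbb E\Big\{\sum_{t<H}g(X(t))I(\text{active at }t)+g(X(H))\Big\}=\mathbb E\sum_{t<H}d(Y(t)).\tag{2}$$

To *nominate* a project is to reserve its resource, and to activate it if and only if its state is at least $z$. A nomination in state $x$ earns $g(x)$. We shall repeatedly use the following consequence of the monotonicity of $\phi$ and $g$. A *shadow* of a project is a copy which is started from 0 at some epoch, is driven by the same noise, and is returned to 0 at every nomination. *A shadow never exceeds the true state, so each nomination earns at least the yield of the shadow.*

Let $\ell(\rho,s)=\min\{1,\rho/(s-\rho)\}$ for $0<\rho<s$, and $\ell(s,s)=1$. We call this the *load* which a requirement $\rho$ places on bins of size $s$. Note that $\ell(\rho,1)\le2\rho$.

**Lemma 1.** *Requirements whose total load is at most an integer $n$ can be packed, in polynomial time, into $n$ bins of size $s$.*

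*Proof.* Pack in decreasing order, closing a bin when the next requirement $\rho$ does not fit. That bin holds more than $s-\rho$, and each $\rho'$ in it has load 1 or load at least $\rho'/(s-\rho)$. Every closed bin thus has load at least 1, so bin $n+1$ is never needed. $\square$

**Lemma 2.** *Some admissible policy with saving $V$ generates a stationary process in which no project $j$ is activated below $z_j$. In this process let $\lambda_j=\mathbb P\{j\in A(t)\}$ and $v_j=\mathbb E\,d_j(Y_j(t))$. Let $T_j$ be the mean time for project $j$, left passive from state 0, to reach $\{x\ge z_j\}$. Then*

*(i) $\sum_jv_j=V$, $\sum_j\rho_j\lambda_j\le1$ and $\lambda_jT_j\le1$;*

*(ii) for each integer $h\ge1$, the set $F=\{j:\lambda_j\ge1/h\}$ satisfies $\sum_F\rho_j\le h$ and $\sum_Fw_j\le6hV$.*

*Proof.* A finite average-cost decision process has a stationary optimal policy [15, Chapter 9]. Run one on a copy of the system with the same noise and initial state, and carry out only those activations for which the copy has $\gamma_j>0$. The true states dominate those of the copy, so nothing is lost. The decision process in which activation below $z_j$ is forbidden therefore has optimal saving $V$. Take a stationary optimal policy for it, and start from the stationary law of a best recurrent class.

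By stationarity, $v_j=\mathbb E\{g_j(X_j(t))-g_j(Y_j(t))\}$, which is the rate at which $j$ earns yield. Hence $\sum_jv_j=V$. Admissibility gives $\sum_j\rho_j\lambda_j\le1$. For $s\ge0$, consider the event that $j$ is activated at $t-s$ and then stays below $z_j$ up to $t$. These events are disjoint, and the sum of their probabilities tends to $\lambda_jT_j$ as $t\to\infty$. This proves (i) and the first claim of (ii).

By Lemma 1, there is an admissible policy which nominates each member of $F$ every $2h+1$ epochs. Since $T_j\le h$, a shadow is at or above $z_j$ after $2h$ steps with probability at least $\frac12$. Its mean yield one step later is thus at least $w_j/2$. It follows that $V\ge\sum_Fw_j/(4h+2)$, which completes the proof. $\square$

We call the process of Lemma 2 the *reference process*. It is used only in the analysis.

### 3.2. Frames and plans

Fix $\delta$ by $1/\delta=\lceil20/\varepsilon\rceil$. Given integers $h\ge1$ and $b\ge0$, define
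$$G=\delta^{-3},\qquad H=6h^2\delta^{-4},\qquad n=8H^2\delta^{-5},\qquad L=(1+6\delta)Hn,\qquad Q=12hH^2\delta^{-1},$$
$$K=\{2^b(\delta^{-2}+1)^G\}^{HQ^{bH}},\qquad M=6hKH\delta^{-2},\qquad \eta=\frac{\delta}{2MK}.$$
None of these depends on the instance. Note that $L=L(h)$ does not depend on $b$.

Let $B$ and $D$ be disjoint sets of projects, called *heavy* and *light*, with $|B|\le b$. Let $s_1,\dots,s_G\in[\delta^2,1]$. A *slot* of class $i$ is an amount $s_i$ of resource set aside at one epoch for other projects to use.

The *frame problem* runs over epochs $0,\dots,H-1$, with all projects in $B\cup D$ started from 0. Light projects are driven by their noise. Heavy projects are driven by the *coarse noise* $\bar\xi=\lceil Q\xi\rceil/Q$. At each epoch the controller activates projects and opens slots, using total resource at most 1. It may base its choices on past noise and on independent randomisation. Its *return* is the expected total accrual of $B\cup D$.

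**Lemma 3.** *Let $Y$ and $\bar Y$ be the processes obtained from initial state 0 with noise $\xi$ and $\bar\xi$, respectively, under the same arbitrary random activation times. Then*
$$\mathbb E\sum_{t<H}|d(Y(t))-d(\bar Y(t))|\le2wH^3/Q.$$

*Proof.* For $s\le t<H$, let $Z^+_{s,t}$ and $Z^-_{s,t}$ be the states reached at $t$ from state 0 at $s$, without activation, under the noises $\bar\xi$ and $\bar\xi-1/Q$. If $s$ is the last activation time up to $t$, or 0 if there is none, then $Y(t)$ and $\bar Y(t)$ both lie between these two states. With $\psi=d'+d''$ from (1), it follows that
$$|d(Y(t))-d(\bar Y(t))|\le\sum_{s\le t}\{\psi(Z^+_{s,t})-\psi(Z^-_{s,t})\}.$$
The laws of $\bar\xi$ and $\bar\xi-1/Q$ are at total variation distance $1/Q$. Each summand therefore has mean at most $2wH/Q$, and there are at most $H^2$ pairs $(s,t)$. $\square$

A *node* $\omega$ of depth $t<H$ is a possible history of the coarse noise of $B$ before epoch $t$. Its probability is written $P(\omega)$. A *plan* $\pi$ specifies, at each node, which heavy projects to activate and how many slots of each class to open, using resource at most 1. There are at most $K$ nodes and at most $K$ plans. For a plan $\pi$ we write

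- $\kappa(\pi,\omega)$ for the resource left over at node $\omega$;
- $a(\pi)$ for the expected total accrual of $B$;
- $S_i(\pi)$ for the expected number of slots of class $i$.

A plan takes no account of the light projects. A *response* of light project $j$ is a randomised rule which chooses its action from the current node and its own state. It is described by the probabilities $m_j(\omega,x,e)$, conditional on $\omega$, of being in state $x$ and taking action $e$, with $e=1$ active and $e=0$ passive. These arrays are exactly the nonnegative solutions, for $\alpha_j=1$, of
$$\begin{aligned}\sum_em_j(\text{root},x,e)&=\alpha_jI(x=0),\\ \sum_em_j(\omega',x',e)&=\sum_x\{m_j(\omega,x,0)p_j(x,x')+m_j(\omega,x,1)p_j(0,x')\},\end{aligned}\tag{3}$$
where $\omega'$ is any child of $\omega$. The expected total accrual of a response is
$$a_j(m_j)=\sum_\omega P(\omega)\sum_x\{m_j(\omega,x,0)d_j(x)+m_j(\omega,x,1)d_j(0)\}.$$
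Responses *fit* the plan $\pi$ if
$$\sum_j\rho_j\sum_xm_j(\omega,x,1)\le\kappa(\pi,\omega)\quad\text{for all }\omega.\tag{4}$$
Let $U(\pi)$ be the maximum of $a(\pi)+\sum_Da_j(m_j)$ over responses which fit $\pi$, and put $\sigma^2=\sum_Dw_j^2$.

### 3.3. Light projects can be decoupled

The next two lemmas show that, when $\sigma$ is small, mixtures of plans with fitting responses describe the frame problem accurately in both directions.

**Lemma 4.** *Given responses which fit $\pi$, the light projects can be controlled so that they never use more than $\kappa(\pi,\omega)$ at node $\omega$ and have expected total accrual at least $\sum_Da_j(m_j)-3H^2\sigma$.*

*Proof.* Run a copy of each light project under its response, with the same noise and with independent randomisation. Number the projects so that $\rho_j/w_j$ is nonincreasing. At node $\omega$ let $I_j$ indicate that copy $j$ is activated. Given $\omega$, the $I_j$ are independent, and their means $q_j$ satisfy $\sum_j\rho_jq_j\le\kappa(\pi,\omega)$. Put
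$$Z=\max_{l\ge0}\sum_{j\le l}w_j(I_j-q_j).$$
Doob's $L^2$ inequality gives $\mathbb EZ\le2\sigma$.

Refuse the activations in numerical order until the refused weight is at least $Z$. The refused weight is then at most $Z+\sigma$. If $I_j'$ indicates an activation which is not refused, then $\sum_{j\le l}w_jI'_j\le\sum_{j\le l}w_jq_j$ for every $l$. Summation by parts against the nonincreasing sequence $\rho_j/w_j$ gives
$$\sum_j\rho_jI'_j\le\sum_j\rho_jq_j\le\kappa(\pi,\omega).$$

Let each project follow its copy until its first refusal and remain passive thereafter. The copies continue undisturbed. By (1), a refused project loses at most $Hw_j$. The expected weight refused over all $H$ epochs is at most $3H\sigma$, and the result follows. $\square$

**Lemma 5.** *Suppose that some controller for the frame problem has return $U^*$ and opens an expected number $S^*_i$ of slots of each class $i$. Then there is a probability distribution $\beta$ on plans such that*
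$$\sum_\pi\beta_\pi U(\pi)\ge U^*-KH^2\sigma,\qquad \sum_\pi\beta_\pi S_i(\pi)\ge S_i^*,\quad1\le i\le G.$$

*Proof.* Fix $\theta\in[0,\infty)^G$, and add a reward $\theta_i$ for each slot of class $i$ opened. At epoch $t$, let $o$ denote the current node together with the heavy states, and let $\mathbf x$ denote the light states. Write $\Psi_t(o,\mathbf x)$ for the optimal expected reward over the remaining epochs.

Let $\pi$ be a plan for the remaining epochs, and let $\mu=(\mu_j)$ be a vector of laws for the current light states. Write $U_t(\pi,o,\mu)$ for the largest remaining reward under $\pi$ and fitting responses started from $\mu$. We identify $\mathbf x$ with the corresponding vector of point masses. Two properties are needed.

(a) $U_t$ is concave in $\mu$, because $\mu$ enters only the right-hand side of a linear programme.

(b) Changing $x_j$ alters $U_t(\pi,o,\mathbf x)$ by at most $Hw_j$. Indeed, we may leave $j$ passive and retain all other responses.

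A function of independent variables which changes by at most $\Delta_j$ when its $j$th argument changes has variance at most $\sum_j\Delta_j^2$. This is a consequence of the Efron–Stein inequality [3, Section 3.2]. Hence, if $\mathbf X$ has independent components with laws $\mu_j$, then (b) bounds the standard deviation of $U_t(\pi,o,\mathbf X)$ by $H\sigma$. There are at most $K$ plans, so (a) and Jensen's inequality give
$$\mathbb E\max_\pi U_t(\pi,o,\mathbf X)\le\max_\pi\mathbb EU_t(\pi,o,\mathbf X)+KH\sigma\le\max_\pi U_t(\pi,o,\mu)+KH\sigma.\tag{5}$$

We claim that
$$\Psi_t(o,\mathbf x)\le\max_\pi U_t(\pi,o,\mathbf x)+(H-t)KH\sigma.\tag{6}$$
Both sides vanish when $t=H$. For the inductive step take an optimal decision at $(o,\mathbf x)$, with immediate reward $r_0$. The next light states are independent of one another and of the next value $o'$ of $o$. Call their laws $\mu$. By the inductive hypothesis and (5),
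$$\Psi_t(o,\mathbf x)\le r_0+\mathbb E\max_\pi U_{t+1}(\pi,o',\mu)+(H-t)KH\sigma.$$
Now follow the chosen decision by a maximising plan and responses for each value of $o'$. This defines one plan from $o$, with responses from $\mathbf x$ which fit it. Its reward is the sum of the first two terms on the right, and (6) follows.

Taking $t=0$ in (6), we obtain
$$\max_\pi\Big[U(\pi)+\sum_i\theta_i\{S_i(\pi)-S_i^*\}\Big]\ge U^*-KH^2\sigma\quad\text{for all }\theta\ge0.$$
The infimum of the left-hand side over $\theta$ is the dual of the linear programme which maximises $\sum_\pi\beta_\pi U(\pi)$ subject to the stated slot constraints. That programme is therefore feasible and has the required value. $\square$

## 4. The approximation scheme

Projects which are activated frequently will be controlled in frames. The others, called *slow*, will issue requests and wait for slots. A linear programme decides which of the projects outside $B$ are to be light and which slow.

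### 4.1. A family of linear programmes

Define
$$h_0=1,\qquad h_{i+1}=2L(h_i)/\delta,$$
and, for given $h$,
$$b_0=0,\qquad b_{i+1}=b_i+\{6h/\eta(h,b_i)\}^2.$$
Let $V_0$ be the largest saving obtainable from any single project on its own. It is computable by linear programming, and $V_0\le V\le JV_0$.

**Definition 2.** A *design* consists of

- a value $h\in\{h_i:i<1/\delta\}$ and a value $b\in\{b_i:i<1/\delta\}$;
- an estimate $\hat V\in\{2^iV_0:0\le i\le\lceil\log_2J\rceil\}$;
- a set $B$ with $|B|\le b$, $\sum_B\rho_j\le h$ and $\sum_Bw_j\le6h\hat V$;
- slot sizes $s_1,\dots,s_G\in\{\delta,\rho_1,\dots,\rho_J\}\cap[\delta^2,1]$;
- a list $\pi_1,\dots,\pi_M$ of plans.

For fixed $\varepsilon$ there are polynomially many designs. We also use slots of class 0, of size $s_0=1$, which will be supplied outside the plans.

Given a design, each $j\notin B$ has the following nonnegative variables:

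- a share $\alpha_j\le1$ in which it is light;
- arrays $m^1_j,\dots,m_j^M$, each satisfying (3);
- slow occupation probabilities $y_j(x)$, $x<N_j$;
- request rates $f_{ji}$, $0\le i\le G$, with sum $f_j$.

We set $\alpha_j=0$ if $w_j>\eta\hat V$, and $f_{ji}=0$ if $\rho_j>s_i$. The remaining constraints on project $j$ alone are
$$y_j(x)\le f_jI(x=0)+\sum_{x'<N_j}y_j(x')p_j(x',x),\qquad\sum_xy_j(x)\le1-\alpha_j,\qquad f_j\le\frac{(1-\alpha_j)\delta}{2L}.\tag{7}$$
The *linking constraints* are (4) for each pair $(\pi_l,m^l)$, together with
$$H\sum_j\ell(\rho_j,s_i)f_{ji}\le1+\frac1M\sum_lS_i(\pi_l)\quad(1\le i\le G),\qquad\sum_j\ell(\rho_j,1)f_{j0}\le5\delta,\tag{8}$$
$$\sum_B\rho_j+\sum_{j\notin B}\rho_j\alpha_j\le h,\qquad\sum_{j\notin B}w_j^2\alpha_j\le(\eta\hat V)^2.\tag{9}$$
Terms with $\rho_j>s_i$ are omitted from (8). Let $\Lambda$ be the maximum, under all these constraints, of
$$\frac1{MH}\sum_l\Big\{a(\pi_l)+\sum_{j\notin B}a_j(m_j^l)\Big\}+\sum_{j\notin B}\sum_xd_j(x)y_j(x).\tag{10}$$
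The programme has polynomial size, and the zero solution is feasible.

### 4.2. Some design is nearly optimal

**Proposition 2.** *There is a design with $\hat V\le2V$ and $\Lambda\ge(1-6\delta)V$.*

*Proof.* Choose $\hat V\in[V,2V]$. We construct the rest of the design, and a feasible solution, from the reference process.

*Step 1: classifying the projects.* The sets $\{j:1/h_{i+1}<\lambda_j<1/h_i\}$, $i<1/\delta$, are disjoint, so one of them has $\sum v_j\le\delta V$. Discard it and take $h=h_i$. Every other project either lies in $F=\{j:\lambda_j\ge1/h\}$ or has $\lambda_j\le\delta/(2L)$. Call the latter slow.

Rank $F$ by decreasing weight. One of the rank ranges $(b_i,b_{i+1}]$, $i<1/\delta$, has $\sum v_j\le\delta V$. Discard it and take $b=b_i$. Let $B$ consist of the members of $F$ before this range, and $D$ of those after it. By Lemma 2(ii), the project of rank $l$ has weight at most $6hV/l$. Therefore,
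$$\sigma^2=\sum_Dw_j^2\le(6hV)^2/b_{i+1}\le(\eta V)^2.\tag{11}$$

Put $\alpha_j=I(j\in D)$, and set all variables of discarded projects, and the slow variables of projects in $D$, to zero. Lemma 2(ii) and (11) show that $B$ is as Definition 2 requires, that these $\alpha_j$ are permitted, and that (9) holds.

For slow $j$ put $f_j=\lambda_j$ and $y_j(x)=\mathbb P\{Y_j(t)=x\}$. Stationarity gives (7). Project $j$ then contributes $v_j$ to (10).

*Step 2: converting slow activations into slots.* Consider first the slow projects with $\rho_j>\delta^2$. Starting at the origin, lay intervals of lengths $\lambda_j$ end to end in decreasing order of $\rho_j$. Their total length is at most $\delta^{-2}=G\delta$. For $0\le i<G$, let $f_{ji}$ be the length of the part of interval $j$ lying in $[i\delta,(i+1)\delta)$.

Call $i\in\{1,\dots,G-1\}$ *occupied* if some $f_{ji}>0$, and then let $s_i$ be the largest $\rho_j$ among such $j$. All other classes $i\ge1$, including $G$, have $s_i=\delta$.

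Whenever the reference process activates one of these projects, label the activation $i$ with probability $f_{ji}/\lambda_j$. If $i+1$ is occupied, replace the activation by a slot of class $i+1$. The ordering ensures that $s_{i+1}\le\rho_j$. Each occupied class receives slots at rate $\delta$, while each class $i<G$ has been assigned load at rate at most $\delta$.

Now consider the slow projects with $\rho_j\le\delta^2$. Let $\nu(t)$ be the resource which they use at $t$, with mean $\nu\le1$. Replace their activations by $\lfloor\nu(t)/\delta\rfloor$ slots of class $G$. Assign a fraction $\min(1,2\delta/\nu)$ of each of their rates to class 0, and the remainder to class $G$. This adds at most $4\delta$ to the load rate of class 0, so the second constraint in (8) holds. Class $G$ receives load only if $\nu>2\delta$, and then at rate at most
$$\frac{\nu-2\delta}{\delta-\delta^2}\le\frac\nu\delta-1\le\mathbb E\lfloor\nu(t)/\delta\rfloor.$$
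Writing $S_i^*$ for the expected number of slots of class $i$ created in $H$ epochs, we have shown that
$$H\sum_j\ell(\rho_j,s_i)f_{ji}\le S_i^*,\qquad1\le i\le G.\tag{12}$$

*Step 3: a controller for the frame problem.* Simulate the reference process from its stationary law, using for $B\cup D$ the noise of the frame problem. Copy its activations of $B\cup D$, and open the slots of Step 2. This respects the resource limit.

For $j\in B\cup D$, let $Y^0_j$ be the process obtained from initial state 0 with these activations and the true noise. It coincides with the reference process $Y_j$ from the first activation onwards. Before then $Y_j^0\le Y_j$. As $d_j$ is nonincreasing from $z_j$ onwards, $d_j(Y_j^0(t))<d_j(Y_j(t))$ is possible only before the passive path from 0 first reaches $z_j$ or above. Hence
$$\mathbb E\sum_{t<H}d_j(Y^0_j(t))\ge Hv_j-w_jT_j.$$
By Lemma 2, $\sum_Fw_jT_j\le6h^2V\le\delta HV$. By Lemma 3, passing to coarse noise on $B$ loses at most $12hVH^3/Q=\delta HV$. The return of our controller is therefore
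$$U^*\ge H\sum_{B\cup D}v_j-2\delta HV.$$

*Step 4: the list of plans.* Apply Lemma 5. By (11), the loss there is at most $KH^2\eta V\le\delta HV$. Enter each plan $\pi$ in the list $\lfloor M\beta_\pi\rfloor$ times, fill the remaining places arbitrarily, and let $m^l$ attain $U(\pi_l)$.

No plan loses more than $1/M$ in probability. Since $0\le S_i(\pi)\le H\delta^{-2}$, the mean number of slots of class $i$ falls by at most $KH\delta^{-2}/M\le1$. Together with (12), this gives (8). Since $0\le U(\pi)\le6hHV$, the mean of $U$ falls by at most $6hHVK/M\le\delta HV$.

The first term of (10) is thus at least $\sum_{B\cup D}v_j-4\delta V$. The slow projects contribute their $v_j$ in full, and at most $2\delta V$ was discarded. $\square$

### 4.3. Every design yields an admissible policy

**Proposition 3.** *For every design, one can construct in polynomial time an admissible policy whose saving from every initial state is at least $(1-7\delta)\Lambda-3\delta\hat V$.*

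*Proof.* *Step 1: rounding.* Compute an optimal vertex of the linear programme. If $0<\alpha_j<1$, then the variables $(\alpha_j,m_j,y_j,f_{j\cdot})$ are a proper convex combination of
$$\Big(1,\frac{m_j}{\alpha_j},0,0\Big)\quad\text{and}\quad\Big(0,0,\frac{y_j}{1-\alpha_j},\frac{f_{j\cdot}}{1-\alpha_j}\Big).$$
Both points satisfy the constraints on $j$ alone, so the variables of $j$ can be moved either way along the segment joining them. If there were more such projects than linking constraints, some nonzero combination of these movements would leave the left-hand side of every linking constraint unchanged. This is impossible at a vertex.

There are at most $MK+G+3\le2MK$ linking constraints. Each project with fractional $\alpha_j$ contributes at most $w_j\le\eta\hat V$ to (10). Setting the variables of all such projects to zero therefore preserves feasibility and loses at most $\delta\hat V$. Let $\Lambda_1$ and $\Lambda_2$ be the two terms of (10) after this change, so that $\Lambda_1+\Lambda_2\ge\Lambda-\delta\hat V$.

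Put $D=\{j:\alpha_j=1\}$, and call $j$ slow if $f_j>0$. Projects which are neither slow nor in $B\cup D$ are never activated. For $j\notin B$ with $f_j=0$, (7) and (D1) force $y_j=0$.

*Step 2: heavy and light projects.* Divide time into *frames*, each consisting of $H$ working epochs followed by $6\delta H$ closing epochs.

At the start of a frame, draw $l$ uniformly from $\{1,\dots,M\}$ and start a fresh shadow of each project in $B\cup D$. During the working epochs, nominate heavy projects and open slots as $\pi_l$ prescribes for the observed coarse noise. Nominate light projects by applying Lemma 4, with responses $m^l$, to their shadows.

Use $2h$ closing epochs to nominate every project in $B\cup D$ once. This is possible by (9) and Lemma 1. In further closing epochs, open $5\delta H+1$ slots of class 0 and two slots of each other class, one slot per epoch. There is room for this, since $2h+1+2G\le\delta H$. The resource limit is respected at every epoch.

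A closing nomination earns at least the yield of the shadow at the end of the working epochs. By (2), the expected earnings of $B\cup D$ in a frame are therefore at least the expected accrual of their shadows. Lemma 3 bounds the loss on $B$ by $\delta H\hat V$. Lemma 4 and (9) bound the loss on $D$ by $3H^2\eta\hat V\le\delta H\hat V$. These projects thus earn at rate at least
$$\frac{\Lambda_1-2\delta\hat V}{1+6\delta}.\tag{13}$$

*Step 3: requests of slow projects.* Each slow project repeats the following cycle, in which we drop the identifier $j$.

Start a shadow at 0. Let $\bar y(x)$ be the right-hand side of the first inequality in (7). In state $x<N$, continue for one more epoch with probability $y(x)/\bar y(x)$, where $0/0=0$, and otherwise stop. In state $N$, stop.

The expected numbers $e(x)$ of continuations from the states $x<N$ satisfy
$$e(x)=\frac{y(x)}{\bar y(x)}\Big\{I(x=0)+\sum_{x'<N}e(x')p(x',x)\Big\}.$$
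By (D1) this system has a unique solution, namely $e=y/f$. The run therefore has mean length at most $1/f$. Since $d=pg-g$, the mean yield of the shadow on stopping is $\sum_xd(x)y(x)/f$.

On stopping, issue a *request*, of class $i$ with probability $f_i/f$. Then pause for $2L$ epochs plus an independent geometric time, and begin a new cycle. Since $2L\le\delta/f$, the geometric time can be chosen to make the mean cycle length exactly $(1+6\delta)/f$.

These cycles form a finite Markov chain, which we start in its stationary law. The chain uses only the noise of its own project and private randomisation. In particular, it is unaffected by whether requests are served. The chains are thus independent of one another and of the supply of slots. Their first, incomplete, cycles do not affect long-run rates.

*Step 4: serving the requests.* Group the frames into *rounds* of $n$ frames, that is, of $L$ epochs. At the end of a round, pack its requests of class $i$ into bins of size $s_i$ as in Lemma 1. During the next round, use each slot of class $i$ to nominate the projects in one bin. Any requests left over are abandoned.

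A request which is served is served before the project's next cycle begins. No activation intervenes between the start of the run and the service, so the request earns at least the yield of the stopped shadow.

Consider a request of class $i$ from project $j$. Let $W$ be the load of class $i$ issued by the other projects in the same round, and let $S$ be the number of slots of that class in the next round. By Lemma 1, the request is served if $W+1\le S$. This event is independent of the chain of project $j$.

A project issues at most one request per round, and project $j'$ issues one of class $i$ with probability $Lf_{j'i}/(1+6\delta)=nHf_{j'i}$. By (8) and the provision of slots in the closing epochs, $\mathbb ES-\mathbb EW\ge n$. Since $W$ is a sum of independent variables in $[0,1]$,
$$\operatorname{var}W\le\mathbb EW\le n(H\delta^{-2}+1)\le nH^2\delta^{-4}.$$
The slot counts of different frames are independent, and each has range at most $H\delta^{-2}$, so $\operatorname{var}S\le nH^2\delta^{-4}$ also. Chebyshev's inequality gives
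$$\mathbb P\{W+1>S\}\le\frac{2nH^2\delta^{-4}}{(n-1)^2}\le\frac{8H^2\delta^{-4}}n=\delta.$$
The slow projects consequently earn at rate at least $(1-\delta)\Lambda_2/(1+6\delta)$. Adding (13), we obtain a saving of at least
$$(1-7\delta)(\Lambda_1+\Lambda_2)-2\delta\hat V\ge(1-7\delta)\Lambda-3\delta\hat V.\qquad\square$$

*Proof of Theorem 1.* Solve the linear programme of every design. Choose the design which maximises $V'=(1-7\delta)\Lambda-3\delta\hat V$, and use the policy of Proposition 3. By Proposition 2,
$$V'\ge(1-7\delta)(1-6\delta)V-6\delta V\ge(1-19\delta)V\ge(1-\varepsilon)V.$$
For fixed $\varepsilon$ the computation takes polynomial time. To run the policy we need only update the shadows and copies, sort, pack, and sample from distributions with rational probabilities of polynomial length. In particular, a noise variable need only be located among polynomially many rational breakpoints. This concludes the proof. $\square$

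### 4.4. Examples

**Example 1.** (*Machine maintenance.*) Let the wear of machine $j$ grow by independent, identically distributed, nonnegative integer increments, not identically zero, up to a ceiling $N_j$. Let maintenance remove all wear, and let running costs be nondecreasing. These are the dynamics of Example 1 and Section 4.4 of [8] on a finite state space, and (D1)–(D3) hold. Theorem 1 applies for any increment distributions and any state-independent requirements.

**Example 2.** (*Inventory management.*) Take the model of [8, Section 4] with the costs given there in (40) and (41). Suppose that the resource used by a delivery depends on the location but not on the quantity delivered, and that the cost of a lost sale is at least the sum of the unit purchase and backorder costs. Condition 1 of [8] then holds at zero resource charge.

Let the state be the shortfall from full stock. Charge purchase costs as demand arises, as in (31) of [8]. The running cost is then nonnegative and nondecreasing, and $k_j$ is the fixed order cost, so Theorem 1 applies. If the cost of a lost sale is the selling price, then the saving is exactly the long-run profit of the network, net of order costs.

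**Example 3.** (*Blocking and recharging bandits.*) Let $x\to\min(x+1,N)$. If $c(x)=\mu I(x=N)$ and $k=\mu(N-1)$, then $g(x)=\mu I(x=N)$. This is a blocking bandit [2], which pays $\mu$ at most once in every $N$ epochs. If instead $k=0$, then $g$ may be any nondecreasing concave function on $\Omega$ with $g(0)=0$, as in [10]. Theorem 1 gives an approximation scheme for any mixture of these arms under a knapsack constraint, with running time polynomial in the total number of states and the length of the data.

**Remark 2.** The degree of the polynomial in Theorem 1 grows extremely rapidly with $1/\varepsilon$. The theorem settles what accuracy is attainable in polynomial time. It does not offer a practical replacement for index heuristics.

**Remark 3.** Two features of the general model of [8] are not covered: activations which only partly restore a project, and requirements which vary with the state. For the latter, suppose that the requirements of each project vary by at most a factor $\Delta$. Applying Theorem 1 to the largest requirements gives an admissible policy whose saving is at least $1-\varepsilon$ times the optimum for resource supply $1/\Delta$. Our proof uses the fact that postponing an activation never makes it harder to accommodate, and we do not know whether the factor $\Delta$ can be removed.
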